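\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}[section]

\title{Kirchhoff Forest Trajectories in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On any undirected weighted graph, we construct a random trajectory of rooted spanning forests that is a Kirchhoff forest at every rate $q$ between $q_0$ and twice the maximal node weight. It can be sampled, within a prescribed total variation error, in expected time linear in the size of the graph up to polylogarithmic factors. The dependence on $1/q_0$ is polylogarithmic, whereas it is at least linear for the cycle-popping coupling that Barthelm\'e et al.\ use for spectrum estimation. For unweighted graphs with $n$ nodes and degrees at most $d$, where $12\le d\le n$ and $n^{-O(1)}\le q_0\le 1/6$, a lower bound shows that the optimal worst-case cost of a trajectory is $n\min(d,1/q_0)$ up to polylogarithmic factors.
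\end{abstract}

\section{Introduction}

Kirchhoff forests are random rooted spanning forests that depend on a rate $q>0$. The smaller $q$ is, the larger the trees are, and the lower the part of the Laplacian spectrum they probe. Avena and Gaudilli\`ere \cite{AG} coupled all rates into one trajectory $q\mapsto\Phi_q$. Barthelm\'e, Castell, Gaudilli\`ere, M\'elot, Quattropani and Tremblay \cite{B,B2} turned this coupling into an algorithm, and used independent trajectories to estimate rational moments of the spectral measure. Their sampling cost is inversely proportional to the smallest rate $q_0$. In their experiments they stop at one hundredth of the mean degree.

We ask how far this cost can be lowered if one keeps the property that their estimators need, namely that $\Phi_q$ is a Kirchhoff forest for every $q$.

For one value of $q$ the answer is known. A Kirchhoff forest is a weighted spanning tree of a graph with one extra node, and such trees can be sampled in almost linear \cite{Sch} or nearly linear \cite{ALOVV} time. Further samples are cheaper still \cite{ALV}. A few samples do not make a trajectory, however. When the number of roots has variance of order $n$, a relative change of order $n^{-1/2}$ in $q$ already shifts it by a standard deviation, so a grid of independent forests would need of order $\sqrt n$ points. Monotone couplings between different rates exist \cite[Section 7.2]{Lu}, but we know of no fast sampler for them.

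We show that a whole trajectory can be sampled in nearly linear time. As in \cite{AG}, roots wake up while $q$ decreases. We replace the cycle popping that follows a wake-up by a procedure that redraws whole blocks of the forest at once.

Several ideas come from earlier work. Moving two markers through an enlarged configuration space is the principle of worm algorithms \cite{PS}. Keeping an exact conditional law throughout a repair is that of the randomness recycler \cite{FH} and of dynamic sampling \cite{FVY}. Shortcutting random walks goes back to Kelner and M\k{a}dry \cite{KM}. Surrounding a core by a larger region, and counting its uses by an effective conductance, is due to Schild \cite{Sch}. Our choice of blocks is related to the decomposition by hitting probabilities in \cite{SRS}. What is new here is an exact block move, and a family of blocks whose total cost is nearly linear at every rate.

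\subsection{Results}

We use the notation of \cite{B}. The graph has a node set $\X$ of size $n\ge2$, symmetric weights $w(x,y)\ge0$, no self-loops and $m\ge1$ edges. We set $w(x)=\sum_y w(x,y)$ and $\alpha=\max_x w(x)$, and $W$ is the diagonal matrix of the $w(x)$. The Laplacian $L$ has off-diagonal entries $w(x,y)$ and diagonal $-W$. With $\lambda_j$, $j<n$, the eigenvalues of $-L$ and $\bar\lambda$ their mean, we write
$$
G_q=(q\Id-L)^{-1},\qquad m_k(q)=\frac1n\sum_{j<n}\Bigl(\frac q{q+\lambda_j}\Bigr)^k .
$$

By \cite[Theorem 3]{B}, the cycle-popping trajectory down to $q_0$ takes on average
\begin{equation}\label{old}
\Tr\bigl(G_{q_0}(q_0\Id+W)\bigr)
\end{equation}
sampling steps, and at most $n\ln(1+\alpha/q_0)$ further reads. The trace \eqref{old} is at least $\bar\lambda/q_0$ on every graph, and at most $n(1+1/q_0)$ on unweighted graphs. Theorems \ref{cost}, \ref{replicas} and \ref{lower} give the following.

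\begin{thm}[Informal]
Let $0<q_0\le\alpha$. There is a trajectory $(\Phi_q)_{q_0\le q\le2\alpha}$ with Kirchhoff marginals that can be sampled within total variation error $\delta$ in expected time
$$
(m+n)\ln^{O(1)}\frac{n\alpha}{q_0\delta}.
$$
For fixed $k$, the same bound covers the computation of the forest estimator of $m_k(q)$ at all these values of $q$. Conversely, consider unweighted graphs with degrees at most $d$, with $n$ large, $12\le d\le n$ and $k/q\ge6$. Any estimator of $m_k(q)$ with the same accuracy needs $\Omega(n\min(d,k/q))$ neighbour queries in the worst case.
\end{thm}

For example, on the $n$-cycle with $q_0=n^{-2}$, the cost falls from order $n^2$ to $n\ln^{O(1)}n$. Our process has the same marginals as that of \cite{AG}. We do not claim that it has the same joint law.

\subsection{Outline of the paper}

Section \ref{sec:forests} recalls the facts that we use. Section \ref{sec:sampling} defines the process and states its cost. Section \ref{sec:moments} deals with moment estimation and lower bounds. The proofs are in Section \ref{sec:proofs}, and Section \ref{sec:room} lists some remaining questions.

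\section{Kirchhoff forests and spanning trees}\label{sec:forests}

\subsection{Forests with one or two components}

Add a cemetery $\Delta$ to $\X$, and join it to every node by an edge of weight $q$. The weight $w_q(F)$ of a set $F$ of edges of this extended graph is the product of its edge weights. We identify a rooted spanning forest of $\X$ with the spanning tree $T$ of the extended graph obtained by joining its roots to $\Delta$. Its root set is $\rho(T)$. The {\bf arrow} of a node that is not a root is the first edge on its way to its root. The {\bf Kirchhoff forest} with rate $q$ has law
$$
\mu_q(T)=\frac{w_q(T)}{Z(q)},\qquad Z(q)=\sum_T w_q(T).
$$
More generally, a {\bf random tree} of a connected weighted multigraph is a spanning tree drawn with probability proportional to its weight.

\medskip\noindent
{\bf All minors matrix-tree theorem \cite{Ch}.} {\it Consider a finite connected weighted multigraph with a distinguished node $o$. Let $\Gamma$ be the inverse of the opposite of its Laplacian with row and column $o$ removed, extended by zero at $o$. The total weight of the two-component spanning forests in which $u$ and $v$ both lie in the component that avoids $o$ equals $\Gamma(u,v)$ times the total weight of the spanning trees.}
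\medskip

Let $\Omega(x,z)$ be the set of two-component spanning forests of the extended graph in which $x$ and $z$ both lie in the component that avoids $\Delta$. Thus $\Omega(x,z)=\Omega(z,x)$, $\Omega(x,\Delta)=\emptyset$, and
\begin{equation}\label{two}
\sum_{F\in\Omega(x,z)}w_q(F)=Z(q)\,G_q(x,z),\qquad x,z\in\X.
\end{equation}
Deleting the edge $\{x,\Delta\}$ is a bijection from $\{T:x\in\rho(T)\}$ to $\Omega(x,x)$. Hence $x$ is a root with probability $qG_q(x,x)$.

The {\bf killed walk} has generator $L$ and jumps to $\Delta$ at rate $q$. For $z\in D\subset\X$, let $H_D(z,\cdot)$ be the law of its first position outside $D$ when it starts at $z$. This position may be $\Delta$. Let $G_q^D$ be the inverse of the $D\times D$ submatrix of $q\Id-L$, extended by zero.

\subsection{Algorithmic tools}

We count arithmetic operations on real numbers, and draws of uniform or exponential variables, at unit cost.

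\medskip\noindent
{\bf Wilson's theorem \cite{Wi}.} {\it A random tree can be grown from any node $o$ by running loop-erased random walks from the other nodes, in any order, each one until it meets the current tree.}
\medskip

In particular, the last edge on the tree path from $z$ to $o$ has the law of the edge by which the walk from $z$ first reaches $o$.

\medskip\noindent
{\bf Fast tree sampling \cite[Theorem 2]{ALOVV}.} {\it On a connected graph with $N$ edges and arbitrary weights, a random tree can be sampled within total variation error $\epsilon$ in time $O(N\ln N\ln(N/\epsilon))$.}
\medskip

Parallel edges are handled by merging them, and then choosing one of them with probability proportional to its weight.

\medskip\noindent
{\bf Fast resistance estimation \cite[Theorem 2]{SS}.} {\it Consider a connected graph with at least three nodes, $N$ edges, and ratio $r$ between its extreme weights. In expected time $N\ln^{O(1)}(Nr)$ one can estimate the effective resistances from a given node to all others so that, with probability at least $2/3$, all relative errors are at most $1/2$.}
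\medskip

Note that $G_q(x,x)$ is the effective resistance between $x$ and $\Delta$. We store forests in dynamic trees \cite{ST}, which support insertion and deletion of an edge, re-rooting, and root queries in amortized time $O(\ln n)$.

\section{Sampling forest trajectories}\label{sec:sampling}

\subsection{Block moves}\label{sec:move}

For $D\subset\X$, let $E_D$ be the set of edges of the extended graph with at least one endpoint in $D$. With $\deg y$ the number of neighbours of $y$ in $\X$, set
$$
\vol(D)=\sum_{y\in D}(1+\deg y)\ \ge\ |E_D| .
$$

A {\bf block move} takes a fixed marker $x\in\X$, a moving marker $z\in D$, and a forest $F\in\Omega(x,z)$. It keeps $F_0=F\setminus E_D$, and repeats the following {\bf trial} independently until something is returned.

\begin{itemize}
\item[i)] Draw $F'\in\Omega(x,x)$ with $F'\setminus E_D=F_0$, with probability proportional to $w_q(F')$.
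\item[ii)] Independently, consider a killed walk from $z$. Draw the pair $(Y,I)$, where $Y$ is its first position outside $D$, and $I$ is the indicator that it visits $x$ while still in $D$. Thus $I=1$ if $z=x$, and $I=0$ if $x\notin D$.
\item[iii)] If $F'\in\Omega(x,Y)$, return the new marker position $Y$ and the forest $F'$.
\item[iv)] Otherwise, if $I=1$, return a spanning tree $T$ with $T\setminus E_D=F_0$, drawn with probability proportional to $w_q(T)$.
\end{itemize}

A trial needs at most four random trees, each on a multigraph with at most $\vol(D)$ edges. To see this, let $\mathcal H$ be the multigraph whose nodes are the components of $(\X\cup\{\Delta\},F_0)$ and whose edge set is $E_D$. It is connected, because $F\cup\{\{z,\Delta\}\}$ is a spanning tree. Step iv) is a random tree of $\mathcal H$. Step i) is a random tree of $\mathcal H$ with the components of $x$ and $\Delta$ merged.

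For step ii), merge all nodes outside $D$ and draw a random tree on $E_D$. By Wilson's theorem, the outer endpoint of the last edge on the path from $z$ has law $H_D(z,\cdot)$. If $x\in D\setminus\{z\}$, we first do this with $D\setminus\{x\}$ in place of $D$. If the result is $x$, we set $I=1$ and draw $Y$ from $H_D(x,\cdot)$. If not, the result is $Y$ and $I=0$.

We therefore say that each trial does $\vol(D)$ units of {\bf work}.

\subsection{Repairs and coupled forests}\label{sec:process}

A {\bf block system} is a partition of $\X$ into {\bf cores} $C_i$, together with {\bf blocks} $D_i$ such that $C_i\subset D_i\subset\X$, and {\bf heights} $g_i>0$. For $z\in C_i$ we write $D(z)=D_i$ and $g(z)=g_i$.

A {\bf repair} starts from a forest in $\Omega(x_0,x_0)$, with two markers at $x_0$. At each step, call $z$ the position of the higher marker (the first marker in case of a tie) and $x$ the position of the other one, and perform a block move in $D(z)$. The repair ends when a move returns a spanning tree.

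Fix $0<q_0\le\alpha$. Divide $[q_0,2\alpha]$ into intervals at the points $2^jq_0$, and give each interval a block system. The trajectory runs in the time $t=\ln(2\alpha/q)$:
\begin{itemize}
\item at $t=0$, draw $\Phi_{2\alpha}$ with law $\mu_{2\alpha}$;
\item each root wakes up at rate $1$;
\item when $x_0$ wakes up, delete $\{x_0,\Delta\}$ and repair the resulting forest, using the current value of $q$ and the current block system.
\end{itemize}

Let $\mathcal E_q(f)=f^\top(q\Id-L)f$, and
$$
\capa_q(C,D)=\min\bigl\{\mathcal E_q(f): f=1\text{ on }C,\ f=0\text{ outside }D\bigr\}.
$$
A block system is {\bf admissible} at $q$ if $g(z)\ge G_q(z,z)$ for all $z$. Its {\bf price} is
$$
\mathcal P_q=\sum_i g_i\vol(D_i)\capa_q(C_i,D_i).
$$

\begin{thm}\label{exact}
For any fixed block systems, every repair ends almost surely, and $\Phi_q$ has law $\mu_q$ for every $q\in[q_0,2\alpha]$. If the current system is admissible at every $q$, then the expected total work is at most
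$$
2\int_{q_0}^{2\alpha}\mathcal P_q\,\frac{dq}q .
$$
\end{thm}

\subsection{Sampling costs}

When all blocks are singletons, $\capa_q(\{z\},\{z\})=q+w(z)$, and the terms of the trace \eqref{old} reappear in the price. Larger blocks do much better. From now on $0<\delta\le1/2$ and
$$
\Lambda=\ln\frac{n\alpha}{q_0\delta}.
$$
All implied constants are absolute.

\begin{thm}\label{blocks}
Block systems for all the intervals can be built from $O(\Lambda^7)$ random trees of multigraphs with at most $m+2n$ edges, in additional expected time $(m+n)\Lambda^{O(1)}$, so that the following holds with probability at least $1-\delta/4$. For every $q\in[q_0,2\alpha]$ the current system is admissible, and
$$
\mathcal P_q=O\bigl((m+n)\Lambda^6\bigr).
$$
\end{thm}

We output a trajectory as its initial tree, followed by the list of its jump values of $q$, each with the edges deleted and inserted. These include the edges to $\Delta$, so the list also records the roots.

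\begin{thm}\label{cost}
For every weighted graph and $0<q_0\le\alpha$, there is a random trajectory $(\Phi_q)_{q_0\le q\le2\alpha}$, with $\Phi_q$ of law $\mu_q$ for each $q$, that can be sampled in expected time $(m+n)\Lambda^{O(1)}$ within total variation error $\delta$. The error refers to the law of the whole trajectory.
\end{thm}

\section{Estimating rational moments}\label{sec:moments}

\subsection{Replicas}

Take $l$ independent trajectories $(\Phi_{j,q})_q$, $j<l$, and let $r_{j,q}$ map each node to its root in $\Phi_{j,q}$. For $1\le k\le l$, let $\xi^k_q$ be the set of fixed points of $r_{k-1,q}\circ\dots\circ r_{0,q}$. Theorem 2 of \cite{B} uses only the marginal laws at rate $q$, and gives
\begin{equation}\label{meanvar}
\E|\xi_q^k|=n\,m_k(q),\qquad \mathrm{Var}\,|\xi_q^k|\le n\,m_k(q).
\end{equation}
In \cite{B} these sets are counted on a grid, at cost $O(n)$ per value of $q$, and the authors suggest that updating the counts might be cheaper. The counts can indeed be followed through every jump.

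\begin{thm}\label{replicas}
The step functions $q\in[q_0,2\alpha]\mapsto|\xi^k_q|$, $1\le k\le l$, of $l$ independent trajectories from Theorem \ref{cost} can be sampled jointly, within total variation error $l\delta$, in expected time $l^3(m+n)\Lambda^{O(1)}$.
\end{thm}

\subsection{Lower bounds}

In part i) below, the algorithm knows all degrees, and a query returns the $i$-th neighbour of a chosen node. Known lower bounds such as \cite{JMSS,LLY} concern the Wasserstein error on the spectral measure. Here we need the accuracy given by \eqref{meanvar}.

\begin{thm}\label{lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$.
\begin{itemize}
\item[i)] Let $12\le d\le n$ and $k/q\ge6$. Suppose that, on every unweighted graph with $n$ nodes and degrees at most $d$, an algorithm estimates $n\,m_k(q)$ within $3\sqrt{n\,m_k(q)}$ with probability at least $2/3$. Then on some such graph it makes at least $c\,n\min(d,k/q)$ queries on average.
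\item[ii)] Let $n^{-2}\le q_0\le1$. On the unweighted $n$-cycle, every trajectory $(\Phi_q)_{q_0\le q\le 4}$ with Kirchhoff marginals changes the arrow of a node at least
$$
\frac n{32}\Bigl(\Bigl\lfloor\tfrac15\log_{10}\tfrac1{q_0}\Bigr\rfloor-1\Bigr)
$$
times in total, on average.
\end{itemize}
\end{thm}

By \eqref{meanvar} and Chebyshev's inequality, part i) with $k=1$ applies to any sampler of $\Phi_{q_0}$ with total variation error at most $1/5$. Now let $n^{-O(1)}\le q_0\le1/6$ and $12\le d\le n$, and consider unweighted graphs with degrees at most $d$, given by adjacency arrays. At this error, the optimal worst-case cost of a trajectory is
$$
n\min(d,1/q_0)
$$
up to a power of $\ln n$. The algorithm of \cite{B} attains it when $q_0\ge1/d$, and Theorem \ref{cost} attains it when $q_0\le1/d$.

Part ii) concerns algorithms that keep the arrows in an array, as that of \cite{B} does. For them, no choice of coupling removes a term of order $n\ln(\alpha/q_0)$ in this range of $q_0$.

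\section{Proofs of Theorems \ref{exact}--\ref{lower}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{exact}}

We first compute the effect of a block move on the measure $w_q$.

\begin{lmm}\label{move}
Fix $x\in\X$ and $z\in D\subset\X$, and let $\P_F$ be the law of the block move started from $F$. For every $y\in\X\setminus D$, every $F'\in\Omega(x,y)$ and every spanning tree $T$,
\begin{align}
\sum_{F\in\Omega(x,z)}w_q(F)\,\P_F\bigl(\text{$(y,F')$ is returned}\bigr)&=H_D(z,y)\,w_q(F'),\label{m1}\\
\sum_{F\in\Omega(x,z)}w_q(F)\,\P_F\bigl(\text{$T$ is returned}\bigr)&=G_q^D(z,x)\,w_q(T),\label{m2}\\
\sum_{F\in\Omega(x,z)}w_q(F)\,\E_F\bigl[\text{number of trials}\bigr]&\le Z(q)\,G_q(x,x).\label{m3}
\end{align}
\end{lmm}

\noindent{\bf Proof.}
Call a forest $F_0$ disjoint from $E_D$ {\it proper} if its multigraph $\mathcal H$ is connected and $F_0$ does not connect $x$ to $\Delta$. For a proper $F_0$ and $y\in\X\cup\{\Delta\}$, set
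$$
a(y)=\sum_{F'\in\Omega(x,y):\,F'\setminus E_D=F_0}w_q(F'),\qquad
a_*=\sum_{T:\,T\setminus E_D=F_0}w_q(T).
$$
Write $[y]$ for the component of $y$ in $F_0$. The matrix-tree theorem on $\mathcal H$, with $o=[\Delta]$, gives $a(y)=a_*\Gamma([x],[y])$. Each $y\in D$ is a singleton component and keeps all its edges in $\mathcal H$. The equation defining $\Gamma$ at such a node therefore reads
$$
\bigl((q\Id-L)a\bigr)(y)=a_*\mathbf 1_{\{y=x\}},\qquad y\in D.
$$
Solving this Dirichlet problem, with $a(\Delta)=0$, gives
\begin{equation}\label{dirichlet}
a(u)=a_*G_q^D(u,x)+\sum_{y\notin D}H_D(u,y)\,a(y),\qquad u\in D.
\end{equation}

A single trial returns a given pair $(y,F')$, with $F'\in\Omega(x,y)$ and $F'\setminus E_D=F_0$, with probability $H_D(z,y)w_q(F')/a(x)$. If $x\in D$, we apply the strong Markov property at the first visit to $x$, and then \eqref{dirichlet} at $u=x$. The trial returns a spanning tree with probability
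$$
\P(I=1)\sum_{y\notin D}H_D(x,y)\Bigl(1-\frac{a(y)}{a(x)}\Bigr)
=\P(I=1)\frac{a_*G_q^D(x,x)}{a(x)}
=\frac{a_*G_q^D(z,x)}{a(x)} .
$$
The last expression is also correct when $x\notin D$, since it then vanishes. By \eqref{dirichlet} at $u=z$, a trial returns something with probability $a(z)/a(x)$.

Suppose that $a(z)>0$. Then the move makes $a(x)/a(z)$ trials on average. It returns $(y,F')$ with probability $H_D(z,y)w_q(F')/a(z)$, and a given $T$ with $T\setminus E_D=F_0$ with probability $G^D_q(z,x)w_q(T)/a(z)$.

Every $F\in\Omega(x,z)$ leads to a proper $F_0$, and those that lead to a given $F_0$ have total weight $a(z)$. Thus the left side of \eqref{m3} is at most $\sum_{F_0}a(x)$, which is at most $Z(q)G_q(x,x)$ by \eqref{two}.

Multiplying by $a(z)$ also gives \eqref{m1} and \eqref{m2}, once we check that every outcome with a positive right side has a proper $F_0$ with $a(z)>0$. If $F'\in\Omega(x,y)$ and $H_D(z,y)>0$, then $y$ has a neighbour in $D$, so two edges of $E_D$ join $y$ to $\Delta$. Hence $F'\setminus E_D$ is proper. If $G_q^D(z,x)>0$, then $x\in D$, and $T\setminus E_D$ is proper for every $T$. In both cases \eqref{dirichlet} shows that $a(z)>0$.
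\qed

\medskip\noindent{\bf The law of a repair.}
Define the {\it free chain} of two markers as follows. Both start at $x_0$. At each step the higher one, at $z$ say, jumps according to $H_{D(z)}(z,\cdot)$, with the same rule for ties as in a repair. The chain stops when a marker reaches $\Delta$. Let $\nu_j(z_1,z_2)$ be the probability that it is at $(z_1,z_2)\in\X^2$ after $j$ steps.

Start a repair from the unnormalized measure $w_q$ on $\Omega(x_0,x_0)$. By \eqref{m1} and induction, the state with markers $(z_1,z_2)$ and forest $F\in\Omega(z_1,z_2)$ has mass
\begin{equation}\label{mass}
\nu_j(z_1,z_2)\,w_q(F)
\end{equation}
after $j$ moves. Each step of the free chain reaches $\Delta$ with probability at least $q/(q+\alpha)$, so these masses tend to zero. Every initial forest has positive weight, so the repair ends almost surely from each of them.

By \eqref{m2}, the mass returned at each move is proportional to $\mu_q$. The total mass is given by \eqref{two}, so
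\begin{equation}\label{repair}
\sum_{F\in\Omega(x_0,x_0)}w_q(F)\,\P(\text{the repair of $F$ returns $T$})=Z(q)\,G_q(x_0,x_0)\,\mu_q(T).
\end{equation}

\medskip\noindent{\bf The marginals.}
Since $q=2\alpha e^{-t}$,
$$
\frac d{dt}\mu_q(T)=\Bigl(\sum_{x_0}qG_q(x_0,x_0)-|\rho(T)|\Bigr)\mu_q(T).
$$
Under $\mu_q$, wake-ups remove mass from $T$ at rate $|\rho(T)|\mu_q(T)$. They start a repair at $x_0$ from $F\in\Omega(x_0,x_0)$ at rate $q\,w_q(F)/Z(q)$. By \eqref{repair}, repairs then bring mass to $T$ at rate $\sum_{x_0}qG_q(x_0,x_0)\mu_q(T)$. So $\mu_q$ solves the forward equation of the process. The state space is finite and the jump rate is at most $n$, so this solution is unique.

\medskip\noindent{\bf The work.}
By \eqref{mass} and \eqref{m3}, the expected work per unit time is at most
$$
\sum_{x_0}q\ \E\Bigl[\sum_{\text{steps of the free chain from }x_0}G_q(x,x)\vol(D(z))\Bigr],
$$
where $z$ is the moving marker and $x$ the fixed one. Since the higher marker moves, admissibility gives $G_q(x,x)\le g(x)\le g(z)$.

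Let $X$ be a killed walk from $x_0$. Put $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $X$ is outside $D(X_{\sigma_j})$. We can realize the free chain so that each marker follows an initial segment of its own independent copy of $(X_{\sigma_j})_j$. With $U_i$ the number of $j$ such that $X_{\sigma_j}\in C_i$, the work per unit time is therefore at most
$$
2\sum_i g_i\vol(D_i)\sum_{x_0}q\,\E_{x_0}[U_i].
$$

Let $f(y)$ be the probability that the killed walk from $y$ hits $C_i$ before it is outside $D_i$. Then $f=1$ on $C_i$, $f=0$ outside $D_i$, and $(q\Id-L)f=0$ on $D_i\setminus C_i$. So $f$ is the minimizer in $\capa_q(C_i,D_i)$.

If $X_{\sigma_j}\in C_i$, the interval $(\sigma_j,\sigma_{j+1}]$ contains a last jump from a node of $C_i$. After this jump the walk is outside $D_i$ before it visits $C_i$ again. These intervals are disjoint, so $U_i$ is at most the number of jumps with this property. Hence
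$$
\E_{x_0}[U_i]\le\sum_{y\in C_i}G_q(x_0,y)\Bigl(q+\sum_{y'}w(y,y')\bigl(1-f(y')\bigr)\Bigr)
=\sum_{y\in C_i}G_q(x_0,y)\bigl((q\Id-L)f\bigr)(y).
$$
By symmetry of $L$, $\sum_{x_0}qG_q(x_0,y)=1$. Therefore
$$
\sum_{x_0}q\,\E_{x_0}[U_i]\le\sum_{y\in C_i}\bigl((q\Id-L)f\bigr)(y)=\mathcal E_q(f)=\capa_q(C_i,D_i).
$$
The work per unit time is thus at most $2\mathcal P_q$, and $|dt|=|dq|/q$.
\qed

\subsection{Proof of Theorem \ref{blocks}}

There are $O(\Lambda)$ intervals. We treat the one with left endpoint $q$, using $O(\Lambda^6)$ random trees. Each failure probability below can be made smaller than $e^{-K\Lambda}$, for any constant $K$, by increasing the implied constants. A union bound then gives the probability in the statement.

\medskip\noindent{\bf Heights.}
For this step only, delete the edges of weight less than $q/(8n)$. Their Laplacian has norm at most $q/4$, so each $G_q(z,z)$ is multiplied by a factor in $[1,5/4]$. The weight ratio of the extended graph is now $O(n\alpha/q_0)$.

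Take medians over $O(\Lambda)$ runs of fast resistance estimation, and clip them to the interval $[1/(q+\alpha),1/q]$, which contains every $G_q(z,z)$. Except on a failure event, each estimate is within a factor $2$ of $G_q(z,z)$. Let $g(z)$ be the smallest power of $2$ that is at least twice the estimate. Then $g$ takes $O(\Lambda)$ values, and
\begin{equation}\label{heights}
G_q(z,z)\le g(z)\le8\,G_q(z,z).
\end{equation}
The diagonal of $G_q$ decreases with $q$, so these heights are admissible on $[q,2q]$. We assume \eqref{heights} from now on.

\medskip\noindent{\bf Test functions.}
Fix a value $\gamma$ of $g$, and let $\X_\gamma=\{z:g(z)=\gamma\}$. For $S\subset\X_\gamma$, add to the extended graph one more edge $e_s=\{s,\Delta\}$ of weight $1/\gamma$ for each $s\in S$. Set
$$
\Gamma_S=\bigl(q\Id-L+\gamma^{-1}\mathrm{diag}(\mathbf 1_S)\bigr)^{-1},\qquad
f_s(y)=\frac{\Gamma_S(y,s)}\gamma,\quad s\in S,\ y\in\X .
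$$
The number $f_s(y)$ is the probability that the walk from $y$ reaches $\Delta$ through $e_s$. By Wilson's theorem, it is also the probability that the path from $y$ to $\Delta$ in a random tree ends with $e_s$. In particular $f_s\ge0$ and $\sum_{s\in S}f_s\le1$.

For $s\in S$,
\begin{equation}\label{diag}
\Gamma_S(s,s)\le\Gamma_{\{s\}}(s,s)=\frac{G_q(s,s)}{1+G_q(s,s)/\gamma}\le\frac\gamma2 .
\end{equation}
It follows that
\begin{equation}\label{energy}
\mathcal E_q(f_s)\le f_s^\top\Gamma_S^{-1}f_s=\frac{\Gamma_S(s,s)}{\gamma^2}\le\frac1{2\gamma}.
\end{equation}

\begin{lmm}\label{cover}
Let $p_0=1/(18n)$ and $\theta=1/(2880\ln(18n))$. Draw $\ln p$ uniformly in $[\ln p_0,0]$, and put each node of $\X_\gamma$ in $S$ independently with probability $p$. Then, for every $y\in\X_\gamma$,
$$
\P\Bigl(\max_{s\in S}f_s(y)\ge5\theta\Bigr)\ge5\theta,
$$
where an empty maximum is zero.
\end{lmm}

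\noindent{\bf Proof.}
For $s\in S$, the Sherman--Morrison formula and \eqref{diag} give
$$
\Gamma_{S\setminus\{s\}}(y,y)-\Gamma_S(y,y)=\frac{\Gamma_S(y,s)^2}{\gamma-\Gamma_S(s,s)}\le2\gamma f_s(y)^2 .
$$
Let $\E_p$ be the expectation at fixed $p$, and $\psi(p)=\E_p[\Gamma_S(y,y)]$. Differentiating the product measure, and using $\sum_sf_s(y)\le1$,
$$
-p\,\psi'(p)=\E_p\sum_{s\in S}\bigl(\Gamma_{S\setminus\{s\}}(y,y)-\Gamma_S(y,y)\bigr)\le2\gamma\,\E_p\max_{s\in S}f_s(y).
$$
Put $u=G_q(y,y)\ge\gamma/8$. At $p=p_0$ the set $S$ is empty with probability at least $17/18$, so $\psi(p_0)\ge17u/18$. At $p=1$ it contains $y$, so $\psi(1)\le u/(1+u/\gamma)\le8u/9$. Thus $\psi(p_0)-\psi(1)\ge\gamma/144$. Integrating against $dp/p$ gives
$$
\E\max_{s\in S}f_s(y)\ge\frac1{288\ln(18n)}=10\,\theta .
$$
The maximum lies in $[0,1]$, and the claim follows.
\qed

\medskip\noindent{\bf Cores and blocks.}
For each $\gamma$, draw $O(\Lambda/\theta)=O(\Lambda^2)$ independent sets $S$ as in the lemma. Except on a failure event, every $y\in\X_\gamma$ has $f_s(y)\ge5\theta$ for some $S$ and some $s\in S$.

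For each $S$, draw $O(\Lambda/\theta^2)=O(\Lambda^3)$ random trees, and let $\hat f_s(y)$ be the fraction of them in which the path from $y$ ends with $e_s$. Only the nonzero values are stored, and $\sum_s\hat f_s\le1$. By Hoeffding's inequality, except on a failure event, $|\hat f_s(y)-f_s(y)|\le\theta$ for all $S$, $s$ and $y$. Define
$$
C_{S,s}=\{y\in\X_\gamma:\hat f_s(y)\ge4\theta\},\qquad
D_{S,s}=\{y\in\X:\hat f_s(y)\ge\theta\},
$$
with height $\gamma$. Keep each node in only one of the cores that contain it, and discard empty cores. A node that lies in no core becomes its own core and block. This last case occurs only on a failure event. Over all $\gamma$ we have used $O(\Lambda^6)$ trees.

\medskip\noindent{\bf The price.}
Suppose that no failure occurred. Then $f_s\ge3\theta$ on $C_{S,s}$, and $f_s\le2\theta$ outside $D_{S,s}$. Hence $\min(1,(f_s-2\theta)_+/\theta)$ is a competitor in the definition of the capacity. It is the image of $f_s$ under a $\theta^{-1}$-Lipschitz map that fixes $0$. For $q'\in[q,2q]$ we have $\mathcal E_{q'}\le2\mathcal E_q$, so \eqref{energy} gives
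$$
\gamma\capa_{q'}(C_{S,s},D_{S,s})\le\theta^{-2}.
$$
For a fixed $S$, each node lies in at most $1/\theta$ blocks. Each $S$ therefore contributes at most $\theta^{-3}\vol(\X)$ to the price. There are $O(\Lambda^3)$ sets $S$ in all, and $\vol(\X)=2m+n$. Hence $\mathcal P_{q'}=O((m+n)\Lambda^6)$.
\qed

\subsection{Proof of Theorem \ref{cost}}

The {\it ideal} algorithm builds the block systems of Theorem \ref{blocks}, and then runs the process of Section \ref{sec:process} with fresh randomness. It uses exact random trees throughout. By Theorem \ref{exact}, applied conditionally on the block systems, its output has exact Kirchhoff marginals whether or not the construction of the blocks succeeded. This output is the trajectory in the statement. When the construction succeeds, the conditional expected work is at most some $M=O((m+n)\Lambda^7)$.

The actual algorithm differs in two ways. First, it stops and outputs an arbitrary constant trajectory if the next trial would take the work above $4M/\delta$. It then needs at most $N=16M/\delta+O(\Lambda^7)$ random trees. Second, it draws each of them by fast tree sampling with error $\delta/(4N)$.

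Couple the two algorithms call by call. Their outputs agree unless one of three events occurs:
\begin{itemize}
\item some random tree differs;
\item the ideal construction of the blocks fails;
\item that construction succeeds, and the ideal work exceeds $4M/\delta$.
\end{itemize}
Each has probability at most $\delta/4$, the last one by Markov's inequality. This proves the error bound. The expected work of the actual algorithm is at most $M+(\delta/2)(4M/\delta)=3M$.

It remains to convert work into time. Keep the current forest on $\X\cup\{\Delta\}$ in dynamic trees, with a flag on each edge and an array of the roots. A block move scans $E_D$ and deletes the edges of $F\cap E_D$. It builds $\mathcal H$ by finding the components of $x$, of $\Delta$ and of the endpoints of $E_D$. At the end it inserts the new edges. These operations take amortized time $O(\vol(D)\ln n)$. Since $\ln(N/\delta)=O(\Lambda)$, the random trees of a trial take time $O(\vol(D)\Lambda^2)$. Every wake-up causes at least one trial, so generating the wake-ups and writing the output also fit within $O(\Lambda^2)$ per unit of work. Adding the cost of Theorem \ref{blocks} completes the proof.
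\qed

\subsection{Proof of Theorem \ref{replicas}}

Sample the $l$ trajectories by Theorem \ref{cost}, and count the fixed points directly at $q=2\alpha$. Then replay the jumps one at a time in decreasing order of $q$, keeping each rooted forest in dynamic trees. We drop $q$ from the notation.

Consider a jump of replica $j$. It affects $\xi^k$ only if $k>j$. For any two maps $u$ and $v$ from $\X$ to itself, $v$ is a bijection from the fixed points of $u\circ v$ to those of $v\circ u$. Hence $|\xi^k|$ is the number of fixed points of $r_j\circ h$, where
$$
h=r_{j-1}\circ\dots\circ r_0\circ r_{k-1}\circ\dots\circ r_{j+1}
$$
does not change at this jump. A node $x$ is such a fixed point if and only if it is a root of replica $j$ and its tree contains $h(x)$.

A tree that contains no endpoint of a changed edge is the same before and after the jump, and has the same root. So it suffices to test the old and new roots of these endpoints, before and after the jump. There are $O(1)$ of them per changed edge, and each test takes $O(k)$ root queries. Over all $k$, the cost is $O(l^2\ln n)$ per changed edge. The expected number of changed edges is at most $l(m+n)\Lambda^{O(1)}$.
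\qed

\subsection{Proof of Theorem \ref{lower}}

\noindent{\bf Part i).}
Let $b=\lfloor\min(d/2,\,k/q,\,n/10^4)\rfloor$ and $N=\lfloor n/(2b)\rfloor$. For large $n_0$ we have $b\ge6$ and $N\ge5000$. Form $N$ {\it cells}, each made of two disjoint copies of the complete graph on $b$ nodes. Join the fewer than $2b$ remaining nodes into one more clique. To {\it twist} a cell at a pair $\{u,v\}$ is to replace the two copies of this edge by the two edges that join $u$ in one copy to $v$ in the other. Each cell will be twisted at most once. The degrees do not depend on the twists, and are at most $d$.

Let $\varphi(\lambda)=(q/(q+\lambda))^k$. Since $k/q\ge b$, we have $\varphi(\lambda)\le1/(1+b\lambda)$. An untwisted cell contributes $2+2(b-1)\varphi(b)\le3$ to $n\,m_k(q)$. The extra clique contributes at most $2$.

A twist does not change the action of $L$ on functions that agree on the two copies. On functions that take opposite values on the two copies, $-L$ becomes $b\,\Id-J+2(E_{uv}+E_{vu})$, where $J$ is the all-ones matrix and $E_{uv}$ is a matrix unit. Its eigenvalues are $b-2$, then $b$ with multiplicity $b-3$, and the two eigenvalues $\lambda_\pm$ of
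$$
\begin{pmatrix}b&-(b-2)\\-2&2\end{pmatrix}.
$$
These have sum $b+2$ and product $4$, so $\lambda_+\ge b$ and $\lambda_-\ge4/(b+2)\ge3/b$. A twist therefore lowers $n\,m_k(q)$ by
$$
\kappa=1+2\varphi(b)-\varphi(\lambda_-)-\varphi(b-2)-\varphi(\lambda_+)\ \ge\ 1-\tfrac14-\tfrac1{25}\ \ge\ \tfrac12 .
$$
With $V$ twisted cells, $n\,m_k(q)=t_0-\kappa V$ for a known $t_0\le4N$. So the algorithm estimates $V$ within $12\sqrt N$ with probability at least $2/3$.

Let $\eta=16/\sqrt N\le1/4$ and $B=\binom b2\ge15$. Under $\P_\pm$, each cell is twisted independently with probability $p_\pm=1/2\pm\eta$, at a pair chosen uniformly among its $B$ pairs. By Chebyshev's inequality, $|V-Np_\pm|<4\sqrt N$ with probability at least $63/64$. Comparing the estimate with $N/2$ thus identifies the sign with probability at least $0.65$. By Pinsker's inequality, the Kullback--Leibler divergence between the two laws of the transcript is at least $0.18$.

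Order the neighbours of each node by their label in the complete graph. A query can then be answered from one bit, which says whether a given pair of a given cell is twisted. We may ignore bits whose value is already determined. After $j<B$ negative answers in a cell, the next answer there is positive with probability
$$
h_\pm=\frac1{B/p_\pm-j}\le\frac3B\le\frac15 .
$$
Moreover $|h_+-h_-|=h_+h_-B\,|1/p_--1/p_+|\le11\,\eta B\,h_+h_-$. Each answer therefore contributes at most
$$
\frac{(h_+-h_-)^2}{h_-(1-h_-)}=O\Bigl(\frac{\eta^2}B\Bigr)
$$
to the divergence. By the chain rule, the expected number of queries under $\P_+$ is $\Omega(B/\eta^2)=\Omega(nb)$. Since $d\le n$, we have $b=\Omega(\min(d,k/q))$.

\medskip\noindent{\bf Part ii).}
The eigenvalues of the cycle satisfy $4\sin^2(\pi j/n)\ge16j^2/n^2$ for $|j|\le n/2$. Hence, for $q\ge n^{-2}$,
$$
m_1(q)\le\frac1n+2\int_0^\infty\frac{q\,dt}{q+16t^2}\le2\sqrt q .
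$$
A forest of the cycle has as many missing edges as roots. By symmetry, each edge is missing from $\Phi_q$ with probability $m_1(q)$.

Take $q=10^{-5j}$ with $j\ge1$, such that $q'=10^{-5}q\ge q_0$. Let $\ell=\lceil8/\sqrt q\rceil$, so that $\ell\le9/\sqrt q\le n/2$. Let $A_z$ be the event that $z$ points to $z-1$ and $z+\ell$ points to $z+\ell+1$.

The displacement of the walk killed at rate $q$ has second moment $2/q$. By Doob's inequality, it reaches $\ell/2$ in absolute value with probability at most $8/(q\ell^2)\le1/8$. It ends at zero with probability at most $m_1(q)\le1/8$. So with probability at least $3/8$ the walk stays at distance less than $\ell/2$ from its start and ends on a prescribed side. Running Wilson's algorithm from $z$ and then from $z+\ell$ gives $\mu_q(A_z)\ge(3/8)^2\ge1/8$.

On the other hand, $A_z$ forces one of the $\ell$ edges between $z$ and $z+\ell$ to be missing. Hence $\mu_{q'}(A_z)\le2\ell\sqrt{q'}\le1/16$.

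Under any coupling, $\Phi_q$ and $\Phi_{q'}$ therefore have different arrows at $z$ or at $z+\ell$ with probability at least $1/16$. Summing over $z$, they differ at $n/32$ nodes or more on average. It remains to sum over $1\le j\le\lfloor\frac15\log_{10}(1/q_0)\rfloor-1$.
\qed

\section{Room for improvement}\label{sec:room}

The powers of $\Lambda$ and the constants in Theorem \ref{blocks} are large, and we have run no experiments. Since Theorem \ref{exact} holds for all block systems, heuristic blocks can be used in practice without biasing the estimators.

Our cost is nearly linear in $m$ for each trajectory. At a fixed rate, one preprocessing step reduces the cost of each further forest to nearly linear in $n$ \cite{ALV}. We do not know whether this is possible for trajectories. We also do not know whether the joint law of the process of \cite{AG} can itself be sampled in nearly linear time.

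Finally, our results concern the sampling and counting stages of \cite{B}. They give no new guarantee for reconstructing the spectral distribution from the moments.

\end{document}
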